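# Drift of the left eigenvector in adaptive anti-synchronization of directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the edge-based adaptive algorithm for two antagonistic groups with full-state coupling and node dynamics that is not odd. For reversible adaptation gains, every solution with bounded states asymptotically obeys one collective equation. We prove that with one-way links no such equation need exist. Given a degree, a rational frequency and $\varepsilon>0$, we construct a single strongly connected network with unit gains and the following property. For suitable initial states and weights, the difference between the left-eigenvector masses of the two groups follows, in logarithmic time, any trigonometric polynomial of that degree and frequency bounded by $1-\varepsilon$. This holds for all locally Lipschitz node dynamics having a trapping ball about the origin on which its even part does not vanish. The network is very large, and stability of these solutions is not claimed.

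*Key words:* Adaptive coupling, Anti-synchronization, Directed network, Left eigenvector, Blended dynamics.

## 1. Introduction

Anti-synchronization is the natural form of agreement between two antagonistic groups [2]. Put $\sigma_i=1$ on the first group and $\sigma_i=-1$ on the second. With adaptive full-state coupling, the model is

$$
\begin{cases}
\dot z^i=\mathscr F(z^i)+\sum_{j\in\mathscr N(i)}w_{ij}\,[\sigma_i\sigma_jz^j-z^i],\\
\dot w_{ij}=\rho_{ij}\,|\sigma_i\sigma_jz^j-z^i|^2,\qquad j\in\mathscr N(i),
\end{cases}\tag{1}
$$

where $z^i\in\mathbb R^n$, $i=1,\dots,m$, and $\mathscr N(i)$ is the set of nodes from which $i$ receives. The graph is strongly connected. The gains $\rho_{ij}$ and initial weights $w_{ij}(0)$ are positive on its links and zero elsewhere. A solution anti-synchronizes if $\sigma_iz^i-\sigma_jz^j\to0$ for all $i,j$.

This updating law was studied on undirected graphs in [3, 4]. For directed graphs, [5] used one gain per node. Lu, Liu and Chen [1] kept the edge law and proposed $\rho_{ij}=\theta_i^{-1}$, in order to keep the left eigenvector $\theta$ of the coupling matrix invariant. They applied this design to anti-synchronization.

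We ask where the eigenvector goes when it is not kept invariant. This matters when $\mathscr F$ is not odd. The two groups then pull the common state along different vector fields, $\mathscr F(y)$ and $-\mathscr F(-y)$, and the eigenvector decides how these are mixed.

The closest earlier results all identify a collective equation. Under fixed strong coupling, nonidentical nodes approximately follow a weighted average of their vector fields, the blended dynamics [6, 7]. Under funnel coupling on undirected graphs the gains vary, but the design still determines the collective equation [8, 9]. The redistribution of the left eigenvector under small changes of weights appears in [10]. We know of no earlier result on its long-time motion under (1).

In this paper, we first check that reversible gains lead to the expected blended dynamics. We then prove the main result, Theorem 2. On one fixed directed network with unit gains, and under Assumption 1 below, the mixing ratio can converge to any value in a prescribed compact part of its possible range. It can also oscillate forever along any of a prescribed family of curves. The initial data decide which happens.

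## 2. Basic concepts and background

Let $W=(w_{ij})$, with $w_{ii}=-\sum_{j\ne i}w_{ij}$. The following fact is standard, see [11].

**Proposition 1.** *The eigenvalue $0$ of $W$ is simple. It has a positive left eigenvector $\theta(W)$, normalized by $\sum_i\theta_i=1$.*

**Notation 1.** The *imbalance* is $\beta(W)=\sum_i\theta_i(W)\sigma_i$. Put $y^i=\sigma_iz^i$ and
$$\mathscr F_o(y)=\tfrac12[\mathscr F(y)-\mathscr F(-y)],\qquad \mathscr F_e(y)=\tfrac12[\mathscr F(y)+\mathscr F(-y)].$$
Then (1) becomes
$$
\dot y^i=\mathscr F_o(y^i)+\sigma_i\mathscr F_e(y^i)+\sum_{j\ne i}w_{ij}(y^j-y^i),\qquad \dot w_{ij}=\rho_{ij}|y^j-y^i|^2.\tag{2}
$$
The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** $\mathscr F$ is locally Lipschitz. For some $R>0$, we have $z^T\mathscr F(z)<0$ when $|z|=R$, and $\mathscr F_e(z)\ne0$ when $|z|\le R$.

An example is the Hopfield model $\mathscr F(z)=-z+A\tanh z+b$ with bias $b\ne0$, which also satisfies the QUAD condition. Under Assumption 1, if all $y^i$ start in the ball $|y|\le R$, they stay there for any nonnegative weights. Indeed, at a boundary point the node dynamics points strictly inward and the coupling does not point outward.

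**Remark 1.** This case is not covered by [1]. Assumption 3 there requires
$$(z_1+z_2)^TQ\{\mathscr F(z_1)+\mathscr F(z_2)-\Phi(z_1+z_2)\}\le-\eta|z_1+z_2|^2$$
with $Q$ positive definite. Put $z_2=-z_1+\delta v$, divide by $\delta$, and let $\delta\downarrow0$. For continuous $\mathscr F$ we get $v^TQ\mathscr F_e(z_1)\le0$ for every $v$, so $\mathscr F$ is odd.

**Notation 2.** For $\omega>0$, let $\mathcal T_d$ be the real span of $\cos j\omega s$ and $\sin j\omega s$, $0\le j\le d$. For a trigonometric polynomial $u$, define
$$Hu(s)=\int_0^\infty e^{-\alpha/3}u(s-\alpha)\,d\alpha,\qquad \Psi(u)=u\,H(u^2).$$
Thus $(Hu)'+\frac13Hu=u$, and $H(u^2)$ is everywhere positive unless $u=0$. Evaluation at a point $a$ is denoted by $\mathrm{ev}_a$.

## 3. Anti-synchronization analysis for reversible gains

The gains are *reversible* if $\pi_i\rho_{ij}=\pi_j\rho_{ji}$ for some positive vector $\pi$ with $\sum_i\pi_i=1$.

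**Theorem 1.** *Let $\mathscr F$ be locally Lipschitz and the gains reversible. Every solution with bounded states anti-synchronizes, and $\bar y=\sum_i\pi_iy^i$ satisfies*
$$\dot{\bar y}=\mathscr F_o(\bar y)+\Big(\sum_i\pi_i\sigma_i\Big)\mathscr F_e(\bar y)+o(1).\tag{3}$$

*Proof.* Write $\pi_iw_{ij}(t)=\pi_iw_{ij}(0)+q_{ij}(t)$, where $q_{ij}=q_{ji}$ is nondecreasing. For $V=\frac12\sum_i\pi_i|y^i-\bar y|^2$, boundedness and symmetry give
$$\dot V\le C-\tfrac12\sum_{i\ne j}q_{ij}|y^i-y^j|^2.$$
Let $g(t)$ be the sum of $|y^i-y^j|^2$ over the links on which $q_{ij}$ is bounded. By the updating law, $g$ is integrable. On the other links $q_{ij}\to\infty$. By connectivity, for each $K>0$ and all large $t$,
$$\dot V\le C-cKV+Kg,$$
with $c,C$ independent of $K$. Hence $\limsup V\le C/(cK)$, and so $V\to0$.

In $\dot{\bar y}$ the terms containing $q_{ij}$ cancel, and those containing $w_{ij}(0)$ tend to zero. This gives (3). ∎

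**Remark 2.** For the gains $\rho_{ij}=\theta_i^{-1}$ of [1],
$$\sum_i\theta_i\dot w_{ij}=\sum_{i:\,j\in\mathscr N(i)}|y^i-y^j|^2-\sum_{i\in\mathscr N(j)}|y^i-y^j|^2.$$
These expressions vanish for all states exactly when every link is two-way. So the invariance in [1, Lemma 3] needs two-way links, and in that case Theorem 1 applies with $\pi=\theta$.

## 4. Drift of the left eigenvector in directed networks with unit gains

We now allow one-way links and give every link the gain $1$.

**Theorem 2.** *Fix an integer $d_0\ge0$, a rational $\omega>0$ and $\varepsilon\in(0,1)$. There is a strongly connected graph, divided into two groups, with the following property.*

*Let $\mathscr F$ satisfy Assumption 1, in any dimension, and let $\kappa\in\mathcal T_{d_0}$ satisfy $\max|\kappa|\le1-\varepsilon$. Then (2) with unit gains has a solution with positive initial weights and bounded states such that, as $t\to\infty$:*

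1. *$y^i-y^j=O(t^{-1/3})$ for all $i,j$, and $w_{ij}\asymp t^{1/3}$ on every link;*
2. *$\beta(W(t))=\kappa(\log\tau(t))+o(1)$, where $\tau(t)=\int_0^t|\mathscr F_e(y^1)|^2\asymp t$;*
3. *$\dot y^i=\mathscr F_o(y^i)+\kappa(\log\tau(t))\,\mathscr F_e(y^i)+o(1)$ for every $i$.*

Since $|\beta|<1$ whenever both groups are nonempty, the range allowed for $\kappa$ is the largest possible up to $\varepsilon$.

We will look for weights of size $\tau^{1/3}$ and differences $y^j-y^i$ close to $\tau^{-1/3}(x_j-x_i)\mathscr F_e(y^1)$, where the $x_i$ are periodic in $s=\log\tau$. This leads to the equations
$$\sigma_i+\sum_{j\ne i}\rho_{ij}\Psi(x_j-x_i)=\kappa\qquad\text{for all }i.\tag{4}$$
They are linear in the gains. We therefore choose the $x_i$ first and find positive gains by convex separation.

The proof needs four lemmas. The first two show that only point evaluations can obstruct the separation argument. The third solves (4), and the fourth turns a solution of (4) into an exact solution of (2).

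**Lemma 1.** *Let $d\ge1000$. Let $\ell$ and $\mu$ be nonzero real linear functionals on $\mathcal T_d$ and $\mathcal T_{3d}$, respectively, with*
$$\ell(u)\,\mu(\Psi(u))\ge0\qquad\text{for all }u.\tag{5}$$
*Then $\ell=c_1\mathrm{ev}_{s_0}$ and $\mu=c_2\mathrm{ev}_{s_0}$ for some real $s_0$, with $c_1c_2>0$.*

*Proof.* Put $\zeta=e^{\mathrm i\omega s}$, and let $\mathcal P[j,k]$ be the complex span of $\zeta^j,\dots,\zeta^k$. Extend $\ell,\mu,H$ complex linearly. Then $H\zeta^j=h_j\zeta^j$, where $h_j=(\frac13+\mathrm ij\omega)^{-1}$ has positive real part.

The polarization of $3\Psi$ is
$$B(u,v,g)=uH(vg)+vH(ug)+gH(uv).$$
On monomials,
$$B(\zeta^j,\zeta^k,\zeta^l)=(h_{j+k}+h_{j+l}+h_{k+l})\,\zeta^{j+k+l}\ne0.\tag{6}$$
By (5) and continuity, $\mu\circ\Psi$ vanishes on the real kernel of $\ell$. With $K=\ker\ell\subset\mathcal P[-d,d]$, polarization gives
$$\mu(B(u,v,g))=0\qquad(u,v,g\in K).\tag{7}$$

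*Step 1: $\mu$ satisfies a short recurrence.* Direct expansion gives
$$B(\zeta u,\zeta v,g)-B(\zeta u,v,\zeta g)-B(u,\zeta v,\zeta g)+B(u,v,\zeta^2g)=g\,S(uv),$$
where
$$S\zeta^j=(h_{j+2}-2h_{j+1}+h_j)\zeta^{j+2}=-2\omega^2h_jh_{j+1}h_{j+2}\,\zeta^{j+2}.$$
In particular, $S$ maps $\mathcal P[-2d,2d-2]$ bijectively onto $\mathcal P[-2d+2,2d]$.

Let $K_1=\{u:u,\zeta u\in K\}$ and $K_2=\{g:g,\zeta g,\zeta^2g\in K\}$. By (7), $\mu(gS(uv))=0$ for $u,v\in K_1$ and $g\in K_2$.

Since $\dim K_1\ge2d-2$, its elements have at least $2d-2$ different top degrees. Their products have at least $4d-5$ different top degrees, so they span a subspace of codimension at most $4$ in $\mathcal P[-2d,2d-2]$. Also, $K_2$ has codimension at most $3$ in $\mathcal P[-d,d-2]$. Therefore
$$\{g\in\mathcal P[-d,d-2]:\ \mu(g\,\mathcal P[-2d+2,2d])=0\}$$
has codimension at most $7$. It meets both $\mathcal P[-d,-d+7]$ and $\mathcal P[d-9,d-2]$ nontrivially. Thus there are nonzero polynomials $q_1,q_2$ of degree at most $7$ with
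$$\mu(\zeta^jq_1)=0\quad(-3d+2\le j\le d),\qquad \mu(\zeta^jq_2)=0\quad(-d-7\le j\le3d-9).$$

Let $q$ be $q_1q_2$ with all factors $\zeta$ removed. Then $\deg q\le14$, and $\mu(\zeta^jq)=0$ for $|j|\le3d-16$. Solving this linear recurrence gives
$$\mu=\nu+\sum_a\mu_a,\qquad \nu=0\ \text{ on }\ \mathcal P[-3d+16,3d-16].\tag{8}$$
Here $a\ne0$ runs over the distinct roots of $q$. Each $\mu_a$ is a combination of $\zeta$-derivatives at $a$, of orders less than the multiplicity of $a$.

*Step 2: some $\mu_a$ is nonzero.* Suppose $\mu=\nu$, and apply (5) to the translates $u(\cdot+\alpha)$ of a real $u$. As functions of $\alpha$, the first factor contains only harmonics of order at most $d$, and the second only higher harmonics. Their product is nonnegative with mean zero, so it vanishes. Hence $\mu\circ\Psi=0$. By (6), $\mu=0$, a contradiction.

*Step 3: only one $\mu_a$ is nonzero.* Near $a$, the function $Hf$ solves $\mathrm i\omega\zeta\,dg/d\zeta+g/3=f$. Write
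$$Hf=(Hf)(a)\,\phi_a+H_af,\tag{9}$$
where $\phi_a$ is the local homogeneous solution with $\phi_a(a)=1$, and $H_af$ is the local solution vanishing at $a$. Then
$$f=(\zeta-a)^j+\cdots\quad\Longrightarrow\quad H_af=\frac{(\zeta-a)^{j+1}}{\mathrm i\omega a(j+1)}+\cdots.\tag{10}$$
Put $\ell_a(u)=\mu_a(\phi_au)$. This is a combination of derivatives at $a$ of the same order as $\mu_a$, and it is nonzero if $\mu_a$ is.

Let $J$ consist of the multiples of $q$ in $K\cap\mathcal P[-d+16,d-16]$. Its codimension in $\mathcal P[-d,d]$ is at most $47$. Fix $u\in K$. For $v,g\in J$, equations (7)–(10) give
$$0=\mu(B(u,v,g))=\sum_a\ell_a(u)\,H(vg)(a).$$
The right side is a bilinear form in $v,g$ with matrix $(b_{j+k})_{|j|,|k|\le d}$, where $b_j=h_j\sum_a\ell_a(u)a^j$. It vanishes on $J\times J$, so its rank is at most $94$. Hence there are $\lambda_0,\dots,\lambda_{94}$, not all zero, with $\sum_k\lambda_kb_{j+k}=0$ for $|j|\le d$. Clearing denominators,
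$$\sum_a\ell_a(u)\,\Pi_a(j)\,a^j=0,\qquad \Pi_a(j)=\sum_{k=0}^{94}\lambda_ka^k\prod_{\substack{0\le l\le94\\ l\ne k}}h_{j+l}^{-1}.$$

Each $\Pi_a$ is a nonzero polynomial of degree at most $94$, because the products are multiples of Lagrange basis polynomials. The exponential polynomial on the left satisfies a recurrence of order at most $14\cdot95<2d+1$. It therefore vanishes identically, and $\ell_a(u)=0$ for every $a$.

Thus every $\ell_a$ is a multiple of $\ell$. By Hermite interpolation, nonzero $\ell_a$ at different points are linearly independent. So exactly one $\mu_a$ is nonzero, and $K=\ker\ell_a$.

*Step 4: this $\mu_a$ has order zero.* Suppose its order is $k\ge1$. Since $\ell_a((\zeta-a)^k)\ne0$, the space $K$ contains polynomials
$$u=1+\alpha_1(\zeta-a)^k,\qquad g=(\zeta-a)^{k-1}+\alpha_2(\zeta-a)^k.$$
As $k\le13$, the functional $\nu$ annihilates $B(u,u,g)$. By (7) and (9), $\mu_a$ then annihilates
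$$gH_a(u^2)+2uH_a(ug)=\frac{1+2/k}{\mathrm i\omega a}(\zeta-a)^k+\cdots.$$
This is impossible for a functional of order $k$. Hence $\ell=c_1\mathrm{ev}_a$ and $\mu_a=c_2\mathrm{ev}_a$.

*Step 5: $\nu=0$ and $|a|=1$.* The polynomials $u_j=\zeta^j-a\zeta^{j-1}$, $-d<j\le d$, lie in $K$. So $\nu(B(u_j,u_k,u_l))=0$. Here $B(u_j,u_k,u_l)$ lies in $\mathcal P[j+k+l-3,\,j+k+l]$, and both its extreme coefficients are nonzero by (6). Induction upward and downward from the range in (8) gives $\nu=0$.

Since $\ell,\mu$ are real, $c_1,c_2$ are real and $a^{-1}=\bar a$. Thus $a=e^{\mathrm i\omega s_0}$. Taking $u=1$ in (5) gives $c_1c_2>0$. ∎

To treat all $\kappa$ with one network, we add a parameter $p$ on the unit sphere $\mathbb S\subset\mathbb R^r$. Let $\mathcal A_k$ be the space of real homogeneous polynomials of degree $2k$, restricted to $\mathbb S$. Put
$$\mathcal X=\mathcal A_1\otimes\mathcal T_d,\qquad \mathcal Y=\mathcal A_3\otimes\mathcal T_{3d}.$$
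These are spaces of functions of $(p,s)$, and $1\in\mathcal X\subset\mathcal Y$. With $H$ acting on $s$, we have $\Psi:\mathcal X\to\mathcal Y$.

**Lemma 2.** *Let $d\ge1000$. If nonzero $\ell\in\mathcal X^*$ and $\mu\in\mathcal Y^*$ satisfy (5), then $\ell=c_1\mathrm{ev}_{(p_0,s_0)}$ and $\mu=c_2\mathrm{ev}_{(p_0,s_0)}$ for some $(p_0,s_0)\in\mathbb S\times\mathbb R$, with $c_1c_2>0$.*

*Proof.* For $f\in\mathcal A_1$, consider $\ell_f=\ell(f\,\cdot)$ on $\mathcal T_d$ and $\mu_f=\mu(f^3\,\cdot)$ on $\mathcal T_{3d}$. Cubes span $\mathcal A_3$, so both are nonzero for $f$ in a dense open set. For these $f$, Lemma 1 shows that both are multiples of evaluation at one point $s(f)$.

This point, modulo the period, does not depend on $f$. Otherwise some $\ell_{f+\delta f'}=\ell_f+\delta\ell_{f'}$ would give a linear dependence among at most three distinct evaluations. Consequently
$$\ell(u)=\lambda(u(\cdot,s_0)),\qquad \mu(u)=\lambda'(u(\cdot,s_0))$$
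for some nonzero $\lambda\in\mathcal A_1^*$ and $\lambda'\in\mathcal A_3^*$.

Choose $0\ne g\in\mathcal T_d$ with $g(s_0)=0$. If $f\in\ker\lambda$ and $f'\in\mathcal A_1$, then $f+\delta f'g\in\ker\ell$. So $\mu(\Psi(f+\delta f'g))=0$ for all $\delta$. The coefficient of $\delta^2$ is $H(g^2)(s_0)\,\lambda'(ff'^2)$, and hence $\lambda'(ff'^2)=0$.

By polarization, $\lambda'(f_1f_2f_3)$ vanishes when any factor lies in $\ker\lambda$. Therefore
$$\lambda'(f_1f_2f_3)=b\,\lambda(f_1)\lambda(f_2)\lambda(f_3),\qquad b\ne0.$$
It follows that the real symmetric matrix $\Lambda_{ij}=\lambda(p_ip_j)$ satisfies $\Lambda_{ij}\Lambda_{kl}=\Lambda_{il}\Lambda_{kj}$. It has rank one, so $\lambda=c_1\mathrm{ev}_{p_0}$ for some $p_0\in\mathbb S$. Then $\lambda'=bc_1^3\,\mathrm{ev}_{p_0}$. Taking $u=1$ in (5) gives the sign. ∎

**Lemma 3.** *Let $d_0,\omega,\varepsilon$ be as in Theorem 2. There are integers $d$ and $M\ge2$, signs $\sigma_1,\dots,\sigma_M$, and integers $\rho_{ij}\ge2$ for all $i\ne j$, with the following property. For each $\kappa\in\mathcal T_{d_0}$ with $\max|\kappa|\le1-\varepsilon$, equations (4) have a solution with pairwise distinct $x_1,\dots,x_M\in\mathcal T_d$.*

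*Proof.* Choose $\kappa_1,\dots,\kappa_r\in\mathcal T_{d_0}$, with rational coefficients and maximum norm less than $1$, whose convex hull contains the closed ball of radius $1-\varepsilon$. Take $d\ge\max\{1000,d_0,r\}$ and put
$$\widehat\kappa(p,s)=\sum_{k=1}^rp_k^2\,\kappa_k(s)\in\mathcal X.$$
Then $|\widehat\kappa|<1$, and every $\kappa$ in the statement equals $\widehat\kappa(p,\cdot)$ for some $p\in\mathbb S$.

Give $\mathcal X$ an inner product, with unit sphere $\Sigma$. For $X\in\Sigma$, let $\ell=-\langle X,\cdot\rangle$, and choose $\sigma(X)\in\{\pm1\}$ with $\sigma(X)\ell(1)\le0$. We claim that, in $\mathcal Y$,
$$\widehat\kappa-\sigma(X)\in\operatorname{int}\operatorname{cone}\{\Psi(Y-X):Y\in\Sigma\},\tag{11}$$
where cone denotes the set of nonnegative linear combinations.

If not, there is $\mu\ne0$ that is nonnegative on this cone and has $\mu(\widehat\kappa-\sigma(X))\le0$. Every $u$ with $\ell(u)>0$ is a positive multiple of a chord $Y-X$. Since $\Psi$ is homogeneous of degree three, (5) holds. Lemma 2 gives $\mu=c_2\mathrm{ev}_{(p_0,s_0)}$ with $c_2\ell(1)>0$. Hence
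$$\mu(\widehat\kappa-\sigma(X))=c_2\widehat\kappa(p_0,s_0)+|c_2|>0,$$
a contradiction. This proves (11).

For each $X$, finitely many $Y$ suffice in (11). The inclusion persists, with the same sign, when $X$ and these $Y$ are moved slightly in $\mathcal X$. By compactness of $\Sigma$, there is $\delta>0$ with the following property. Every finite set $\{X_1,\dots,X_M\}$ at Hausdorff distance less than $\delta$ from $\Sigma$ admits signs $\sigma_i$ such that
$$\widehat\kappa-\sigma_i\in\operatorname{int}\operatorname{cone}\{\Psi(X_j-X_i):j\ne i\}.\tag{12}$$

Take such a set. The image of $p\mapsto(X_j-X_i)(p,\cdot)$ has measure zero in $\mathcal T_d$, since $r-1<2d+1$. Translating the $X_i$ successively by small elements of $\mathcal T_d$, we arrange that $X_i(p,\cdot)\ne X_j(p,\cdot)$ for all $p$ and all $i\ne j$. This condition is open, so we may also give the $X_i$ rational coefficients.

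Subtract a small positive multiple of $\sum_j\Psi(X_j-X_i)$ from the left side of (12). The result is still in the cone. Hence
$$\sum_{j\ne i}\rho_{ij}\Psi(X_j-X_i)=\widehat\kappa-\sigma_i$$
has a solution with all $\rho_{ij}>0$. Because $\omega$ is rational, this linear system has rational coefficients, so it has a positive rational solution.

Replace $\rho_{ij}$ by $L^3\rho_{ij}$ and $X_i$ by $X_i/L$, for a suitable integer $L$. The gains become integers at least $2$. Finally, set $x_i=X_i(p,\cdot)$. ∎

**Lemma 4.** *Let all $\rho_{ij}$, $i\ne j$, be positive, and let pairwise distinct $x_i\in\mathcal T_d$ solve (4). Under Assumption 1, system (2) with these gains has a solution with positive initial weights and bounded states satisfying conclusions 1–3 of Theorem 2.*

*Proof.* We use the Lyapunov–Perron method with an exponential weight, see [12].

*Step 1: the periodic solution.* For positive weights $U=(U_{ij})_{i\ne j}$, let $\chi(U)$ solve
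$$\sigma_i+\sum_{j\ne i}U_{ij}(\chi_j-\chi_i)=\beta(U),\qquad \chi_1=0.$$
By Proposition 1, $\chi$ exists, is unique and depends smoothly on $U$. Define
$$G_{ij}(U)=-\tfrac13U_{ij}+\rho_{ij}(\chi_j-\chi_i)^2,\qquad \Omega_{ij}=\rho_{ij}H\big((x_j-x_i)^2\big)>0.$$
Equations (4) give $\beta(\Omega(s))=\kappa(s)$ and $\chi_i(\Omega)=x_i-x_1$. So $\Omega$ is a periodic solution of $U'=G(U)$.

Put $A(s)=DG(\Omega(s))$. Choose $\gamma\in(0,\frac13)$ so that no Floquet exponent of $v'=Av$ has real part $-\gamma$. Floquet theory provides $\delta>0$ and a Green kernel with
$$|\mathcal G(s,s')|\le Ce^{-\gamma(s-s')-\delta|s-s'|}.$$
For continuous $g=O(e^{-\gamma s})$, the function $\int_{s_0}^\infty\mathcal G(s,s')g(s')\,ds'$ solves $v'=Av+g$ on $[s_0,\infty)$.

Let $\mathcal K$ be the set of $1$-Lipschitz functions $v$ on $[s_0,\infty)$ with $|v(s)|\le e^{-\gamma s}$. It is convex, and compact for locally uniform convergence. For large $s_0$, all $U=\Omega+v$ stay in a fixed compact set of positive weights. The constants below do not depend on $v\in\mathcal K$ or on large $s_0$.

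*Step 2: the states for prescribed weights.* Given $v\in\mathcal K$, solve the state equations in (2) together with
$$w_{ij}=\tau^{1/3}U_{ij}(\log\tau),\qquad \dot\tau=|f|^2,\qquad f=\mathscr F_e(y^1).$$
Use the initial values $\tau(0)=e^{s_0}$ and $y^i(0)=e^{-s_0/3}\chi_i(U(s_0))\mathscr F_e(0)$. The states stay in the ball of Assumption 1, so $c\le\dot\tau\le C$.

Put
$$e^i=y^i-y^1-\tau^{-1/3}\chi_i(U)f,\qquad D=\max_{i,j}|e^i-e^j|.$$
Then $e^1=0$ and $D(0)=0$. The definition of $\chi$ and the Lipschitz property give
$$\dot y^i=\mathscr F_o(y^1)+\beta(U)f+\tau^{1/3}\sum_{k\ne i}U_{ik}(e^k-e^i)+O(D+\tau^{-1/3}).\tag{13}$$
In particular, $|\dot f|\le C(1+\tau^{1/3}D)$ almost everywhere. So the derivative of $\tau^{-1/3}\chi_i(U)f$ is $O(D+\tau^{-1/3})$.

If $D=|e^i-e^j|$, then for every $k$,
$$(e^i-e^j)^T(e^k-e^i)\le0\le(e^i-e^j)^T(e^k-e^j).$$
Subtracting (13) for this pair gives, almost everywhere,
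$$\dot D\le-c\tau^{1/3}D+C(D+\tau^{-1/3}).$$
For large $s_0$, the function $Z=\tau^{2/3}D$ therefore satisfies $\dot Z\le\tau^{1/3}(C-cZ)$. Since $Z(0)=0$,
$$D\le C\tau^{-2/3}.\tag{14}$$

*Step 3: the updating law.* Use $s=\log\tau$ as the time variable. The prescribed weights obey the updating law in (2) exactly when
$$U_{ij}'=-\tfrac13U_{ij}+\rho_{ij}\,\tau^{2/3}|y^j-y^i|^2/|f|^2.$$
By (14), the right side is $G_{ij}(U)+O(e^{-s/3})$. So this equation has the form $v'=Av+g_v$, where $g_v$ is continuous and
$$|g_v(s)|\le C(e^{-2\gamma s}+e^{-s/3}).$$

Define $\tilde v(s)=\int_{s_0}^\infty\mathcal G(s,s')g_v(s')\,ds'$. Then $\tilde v'=A\tilde v+g_v$ and
$$|\tilde v(s)|\le C\big(e^{-\gamma s_0}+e^{-(1/3-\gamma)s_0}\big)e^{-\gamma s}.$$
For large $s_0$, the map $v\mapsto\tilde v$ sends $\mathcal K$ into itself. It is continuous, by continuous dependence for the equations of Step 2 and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point, and hence an exact solution of (2).

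Conclusion 1 follows from (14) and $\tau\asymp t$. Conclusion 2 follows from $v\to0$ and $\beta(\Omega)=\kappa$. Conclusion 3 then follows from (13) and (14). The present $\tau$ differs from that in Theorem 2 by a constant, which changes $\log\tau$ by $o(1)$. ∎

*Proof of Theorem 2.* Take the $M$ nodes, signs and integer gains of Lemma 3. We replace gains by numbers of links, using the standard lifting of a quotient network [13].

Fix $N>\max\rho_{ij}$. The new nodes are the pairs $(i,\alpha)$ with $\alpha\in\mathbb Z/N\mathbb Z$, and $(i,\alpha)$ has sign $\sigma_i$. For each $j\ne i$, this node receives from
$$(j,\alpha),\ (j,\alpha+1),\ \dots,\ (j,\alpha+\rho_{ij}-1).$$
Since $\rho_{ij}\ge2$, the graph is strongly connected. It depends only on $d_0,\omega,\varepsilon$.

Given $\mathscr F$ and $\kappa$, take the solution provided by Lemmas 3 and 4. Give $(i,\alpha)$ the state $y^i$. Give each of its links from a copy of $j$ the weight $w_{ij}/\rho_{ij}$. The state equations are unchanged, and each new weight has derivative $|y^j-y^i|^2$. This is a solution of (2) with unit gains.

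Summing the new left eigenvector over the copies of each node gives a normalized left null vector of the original matrix. So the two networks have the same imbalance, and conclusions 1–3 carry over. ∎

**Remark 3.** The proof shows existence only. It gives no small example, and it does not show that these solutions attract an open set of initial data. The initial weights come from the fixed point and are not tied to the gains as they are in [1]. This freedom alone cannot change the collective equation, since Theorem 1 allows arbitrary positive initial weights.

## 5. Application to consensus of multi-agent systems

The effect already occurs for the stable scalar agent $\mathscr F(z)=1-z$. With unit gains, (2) reads
$$\dot y^i=\sigma_i-y^i+\sum_{j\in\mathscr N(i)}w_{ij}(y^j-y^i),\qquad \dot w_{ij}=(y^j-y^i)^2.\tag{15}$$
Each agent is drawn toward its own preferred value $\pm1$ and toward its neighbors. For any frozen weights, there is a globally exponentially stable equilibrium. If all links are two-way, Theorem 1 shows that the adaptive system converges to the mean of the $\sigma_i$.

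**Corollary 1.** *On the network of Theorem 2, for every $\kappa\in\mathcal T_{d_0}$ with $\max|\kappa|\le1-\varepsilon$, system (15) has a solution with*
$$y^i(t)-\kappa(\log t)\to0\qquad\text{for all }i.$$

*Proof.* Assumption 1 holds with $R=2$. Here $\mathscr F_o(y)=-y$, $\mathscr F_e=1$ and $\tau=t$. By conclusion 3, the error $\xi=y^i-\kappa(\log t)$ satisfies $\dot\xi=-\xi+o(1)$. Hence $\xi\to0$. ∎

For example, take $d_0=\omega=1$ and $\varepsilon=0.01$. Depending on its initial data, one fixed network can agree on any value in $[-0.99,0.99]$. It can also agree on $0.99\sin\log t$, so that the two groups dominate in turn forever.

## 6. Conclusions

When the node dynamics is not odd, the left eigenvector determines the motion on which two groups anti-synchronize. Reversible gains, including the invariant design of [1] on two-way links, fix the collective equation for all solutions with bounded states. With one-way links and unit gains, this can fail. Under Assumption 1, a single network realizes, in logarithmic time, every trigonometric imbalance of given degree and rational frequency bounded by $1-\varepsilon$. It remains open whether such oscillations can be attracting, and how few nodes they require.
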